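# One Coupling Suffices: A Short Proof of the Convergence Guarantee for SHPOS

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Hamiltonian Particle Optimization Sampling (SHPOS) adds a Stein variational interaction to underdamped Langevin dynamics. Li *et al.* [2021] bound its 2-Wasserstein error by passing through a nonlinear diffusion and the invariant law of an interacting diffusion. In this paper, we prove the same bound, with the same exponential rate, using neither object. We couple the algorithm directly to independent Langevin diffusions in equilibrium, and contraction follows from the triangle inequality. The constants are explicit. We also replace the bounded-gradient assumption, which conflicts with strong convexity, by a second-moment bound under the target.

## 1 Introduction

Interacting particles are a popular tool for approximating Bayesian posteriors. Stein Variational Gradient Descent (SVGD) [Liu and Wang, 2016] moves them deterministically, SPOS [Zhang *et al.*, 2020] adds overdamped Langevin dynamics, and SHPOS [Li *et al.*, 2021] adds underdamped Langevin dynamics. The main result on SHPOS [Li *et al.*, 2021, Theorem 3] bounds the distance from the law $\mu_{k\eta}$ of a particle after $k$ steps to the target $p^*$:

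$$W_2(\mu_{k\eta},p^*)=\tilde{\mathcal O}\big(M^{-1/2}+e^{-\lambda k\eta}+\eta d^{1/2}+\eta^{1/2}|B|^{-1/2}\sigma\big).\tag{1}$$

Here $M$ is the number of particles, $\eta$ the step size, $d$ the dimension, $|B|$ the batch size and $\sigma^2$ the gradient variance.

The original analysis introduces a nonlinear mean-field diffusion and its continuous-time $M$-particle approximation. One long-time estimate compares the invariant law of the latter with $p^*$, and a second compares that law with the iterates. We know of no other proof. Our comparison refers to the argument laid out in the proceedings version, whose appendix was not available to us.

Several neighbouring results supply ideas that we use.

- Comparing a contractive scheme with a *stationary* diffusion is the method of Dalalyan and Karagulyan [2019] and Sanz-Serna and Zygalakis [2021] for single chains. Our final scalar recursion is of the type solved in the former.
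- Coupling particles to independent copies is classical [Sznitman, 1991; Bolley *et al.*, 2010]. That the Stein force vanishes in equilibrium underlies SVGD and is used with Langevin dynamics by Ye *et al.* [2020].
- The coordinates $(x,x+v)$ are those of Cheng *et al.* [2018]. Leimkuhler *et al.* [2024] prove contraction of the non-interacting Euler scheme by checking positivity of a block matrix.
- Banerjee and Kim [2026] treat the overdamped Stein system in continuous time, with unbounded gradients and without weak interaction. Like us, they place the unbounded coefficient on the independent copies. They control it by exponential moments.

These results do not give (1) directly. In particular, the Stein force is neither a gradient nor globally Lipschitz, so the single-chain theorems do not apply to the particle system. Our contributions are as follows.

- We prove (1) with one coupling and one recursion. We need no nonlinear process, no invariant law of an interacting system, and no separate moment bounds for the iterates.
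- We write a step of SHPOS as a convex combination of the identity and a map that shrinks the error. This replaces the usual matrix computation and gives the rate $\lambda$ for every $\eta\le1$.
- We remove the bounded-gradient assumption at no cost in the rate.

## 2 Preliminaries

The target is $p^*\propto e^{-U}$ on $\mathbb R^d$, and $F=\nabla U$. We write $|\cdot|$ for the Euclidean norm and $\|X\|=(\mathbb E|X|^2)^{1/2}$. Inside $\|\cdot\|$, the particle indices $i,j$ are independent, uniform on $\{1,\dots,M\}$, and independent of everything else. For a random array $x=(x_1,\dots,x_M)$ we set $\|x\|=\|x_i\|$, so that $\|x\|^2=\frac1M\sum_i\mathbb E|x_i|^2$. The average $\mathbb E_j=\frac1M\sum_j$ does not increase $\|\cdot\|$, by Jensen's inequality.

### 2.1 Stein Variational Gradient Descent

As in [Li *et al.*, 2021], the kernel is $K(a)=\exp(-|a|^2/h)\in(0,1]$. The SVGD force on particle $i$ is

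$$\phi_i(x)=-\mathbb E_j\,\psi_{ij}(x),\qquad \psi_{ij}(x)=F(x_j)K(x_i-x_j)+(\nabla K)(x_i-x_j).\tag{2}$$

Its repulsive part is $-(\nabla K)(x_i-x_j)=\nabla_{x_j}K(x_i-x_j)$. The term printed as $+\nabla K(x_i-x_j)$ in the algorithm of Li *et al.* must be read as this derivative in $x_j$, in agreement with their equations (2) and (8).

### 2.2 Dynamics-Based MCMC

With friction $\gamma>0$, inverse mass $u>0$ and a standard Brownian motion $Z$, the underdamped Langevin diffusion is

$$\mathrm dy_t=w_t\,\mathrm dt,\qquad \mathrm dw_t=-\gamma w_t\,\mathrm dt-uF(y_t)\,\mathrm dt+\sqrt{2u\gamma}\,\mathrm dZ_t.\tag{3}$$

It preserves the law $p^*\otimes\mathcal N(0,uI)$ [Pavliotis, 2014, Chapter 6]. This is the only fact about Langevin dynamics that we quote. A solution started from this law is called *stationary*.

## 3 Methodology

For an interaction weight $\beta\ge0$, SHPOS iterates

$$\begin{aligned}
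x_{i,k+1}&=x_{i,k}+\eta v_{i,k}+\epsilon^x_{i,k},\\
v_{i,k+1}&=(1-\gamma\eta)v_{i,k}-u\eta g_{i,k}-\eta\beta\,\mathbb E_j\big[g_{j,k}K(x_{i,k}-x_{j,k})+(\nabla K)(x_{i,k}-x_{j,k})\big]+\epsilon^v_{i,k}.
\end{aligned}\tag{4}$$

Here $g_{i,k}=|B|^{-1}\sum_{\xi\in B_k}F(x_{i,k},\xi)$, where $B_k$ is a fresh batch of independent samples shared by all particles. The pairs $(\epsilon^x_{i,k},\epsilon^v_{i,k})$ are independent centred Gaussians with

$$\begin{gathered}
\operatorname{Cov}(\epsilon^v)=u(1-e^{-2\gamma\eta})I,\qquad
\operatorname{Cov}(\epsilon^v,\epsilon^x)=\tfrac u\gamma(1-e^{-\gamma\eta})^2I,\\
\operatorname{Cov}(\epsilon^x)=\tfrac u{\gamma^2}\big(2\gamma\eta+4e^{-\gamma\eta}-e^{-2\gamma\eta}-3\big)I.
\end{gathered}\tag{5}$$

We write $\mathbf x_k,\mathbf v_k$ for the arrays at step $k$, and $\mu_{k\eta}$ for the law of $x_{i,k}$ with $i$ uniform. For an exchangeable initialization, as in [Li *et al.*, 2021], this is the law of every particle.

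Replacing $(v,\eta,u,\beta)$ by $(2v/\gamma,\ \gamma\eta/2,\ 4u/\gamma^2,\ 4\beta/\gamma^2)$ turns (4)–(5) into the same scheme with friction $2$ and the same positions. **We therefore take $\gamma=2$ from now on.**

To see the idea of the proof, omit the noise and put $q=x+v$. Then (4) reads

$$(x,q)\ \mapsto\ (1-\eta)\,(x,q)+\eta\,\big(q,\ x-uF(x)+\beta\phi(x)\big).$$

This is an averaged iteration in the sense of Mann [1953]. The second map swaps the two coordinates and applies a perturbed gradient step to one of them. If that step shrinks errors by $r^2$, then the map shrinks them by $r$, once the first coordinate is given weight $r$. We measure the errors from $M$ independent stationary solutions of (3). It remains to check that these feel almost no Stein force and almost follow the discrete scheme.

## 4 Theoretical Analysis

We state the two checks first and then the overall bound. Complete proofs are in the Appendix.

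### 4.1 Assumptions

**Assumption 1.** *$F$ is $L$-Lipschitz, and $\langle F(a)-F(b),a-b\rangle\ge m|a-b|^2$ for some $m>0$ and all $a,b$.*

**Assumption 2.** *$\mathbb E_{p^*}|F|^2\le H_F^2$ and $F(0)=0$.*

Li *et al.* assume $|F|\le H_F$ everywhere. That implies our moment bound, but it cannot hold on $\mathbb R^d$ together with strong convexity. Under Assumption 1, our version always holds with $H_F=\sqrt{Ld}$ after a translation; see (7).

**Assumption 3.** *$K$ is $L_K$-Lipschitz and $\nabla K$ is $L_{\nabla K}$-Lipschitz.*

**Assumption 4.** *For all $a$, $\mathbb E F(a,\xi)=F(a)$ and $\mathbb E|F(a,\xi)-F(a)|^2\le\sigma^2$.*

Full gradients correspond to $\sigma=0$. We set

$$\ell=L+2L_{\nabla K}+2H_FL_K,\qquad A=L_K+3H_F\sqrt{L/m},\qquad \lambda=\tfrac12(um-\beta\ell).$$

### 4.2 Main Theorems

The first result says that the Stein force is small near an independent sample from the target. It involves no dynamics.

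**Theorem 1** (Finite Particle Error)**.** *Under Assumptions 1–3, let $y_1,\dots,y_M$ be independent with law $p^*$. Every square-integrable random array $x$, however it depends on $y$, satisfies*

$$\|\phi(x)\|\le\ell\,\|x-y\|+A/\sqrt M.$$

The second concerns a single diffusion over a single step.

**Theorem 2** (Time Discretization Error)**.** *Under Assumption 1, let $u\le1/L$ and let $(y_t,w_t)$ be a stationary solution of (3). There is a centred Gaussian pair $(\epsilon^x,\epsilon^v)$ with covariance (5), determined by the increments of $Z$ on $[0,\eta]$, such that*

$$y_\eta=y_0+\eta w_0+\epsilon^x+R^x,\qquad w_\eta=(1-2\eta)w_0-u\eta F(y_0)+\epsilon^v+R^v,$$

*where $\|R^x\|\le\frac32\eta^2\sqrt{ud}$ and $\|R^x+R^v\|\le2\eta^2\sqrt{ud}$.*

Inserting both into the averaged iteration gives the main theorem.

**Theorem 3** (The Overall Bound)**.** *Under Assumptions 1–4, let $u\le1/L$, $\lambda>0$ and $0<\eta\le1$. Suppose that $C_0=2\|\mathbf x_0\|+\|\mathbf v_0\|+3H_F/m$ is finite. Then for all $M\ge1$ and $k\ge0$,*

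$$W_2(\mu_{k\eta},p^*)\le\frac{2\beta A}{\lambda\sqrt M}+2C_0e^{-\lambda k\eta}+\frac{5\eta\sqrt{ud}}{\lambda}+2(u+\beta)\sigma\sqrt{\frac{\eta}{\lambda|B|}}.\tag{6}$$

*With full gradients the last term is absent.*

At $u=1/L$ the rate is

$$\lambda=\frac m{2L}-\beta L_{\nabla K}-\frac{\beta L}2-\beta H_FL_K,$$

which is exactly the rate of Li *et al.* Their step-size condition is $e^{-\lambda\eta}+c_2\eta^2<1$ for some constant $c_2>0$. It forces $\lambda>0$, and with $c_2=1$ it forces $\eta<1$. Thus (6) gives both assertions of their Theorem 3, without logarithmic factors.

Their statement leaves $\gamma$ and $u$ implicit. Its constants correspond to the choice $\gamma=2$, $u=1/L$ of Cheng *et al.* [2018] and of Zou *et al.* [2018], whose integrator SHPOS uses. Some such choice is necessary. For $U(x)=x^2/2$, $\beta=0$, $u=7/16$ and initial state $(1,-1/4)$, the mean position is $(1-\eta/4)^k$, which is incompatible with the rate $m/(2L)=1/2$. By the rescaling in Section 3, our theorem covers all $\gamma^2\ge4uL$ and $\eta\le2/\gamma$, with rate $(um-\beta\ell)/\gamma$ whenever this is positive.

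## 5 Conclusion

The convergence guarantee for SHPOS follows from a static estimate of the Stein force, a one-step estimate in equilibrium, and convexity of a norm. Every moment estimate is taken under the known equilibrium law. This keeps the proof short and allows the unbounded gradients that strongly convex potentials necessarily have.

## Appendix

By Assumption 1, $mI\preceq\nabla F\preceq LI$ almost everywhere and $p^*$ has Gaussian decay. Integration by parts therefore gives $\mathbb E_{p^*}\langle F,f\rangle=\mathbb E_{p^*}\operatorname{div}f$ for each of $f=F$, $f=|F|^2F$ and $f(y)=y$. With $H^2=\mathbb E_{p^*}|F|^2$, these three choices yield

$$md\le H^2\le Ld,\qquad \mathbb E_{p^*}|F|^4\le(d+2)LH^2\le\frac{3L}{m}H^4,\qquad \mathbb E_{p^*}|y|^2\le\frac dm.\tag{7}$$

### A Proof of Theorem 1

Let $\delta_{ij}=K(x_i-x_j)-K(y_i-y_j)$, so that $|\delta_{ij}|\le1$ and $\|\delta_{ij}\|\le2L_K\|x-y\|$. Decompose

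$$\psi_{ij}(x)=\psi_{ij}(y)+F(y_j)\delta_{ij}+\theta_{ij},$$

where

$$\theta_{ij}=\big(F(x_j)-F(y_j)\big)K(x_i-x_j)+(\nabla K)(x_i-x_j)-(\nabla K)(y_i-y_j).$$

The Lipschitz bounds give $\|\mathbb E_j\theta_{ij}\|\le(L+2L_{\nabla K})\|x-y\|$.

For the first term we use Stein's identity: for each $a$,

$$\int\big[F(b)K(a-b)+(\nabla K)(a-b)\big]p^*(b)\,\mathrm db=-\int\nabla_b\big[K(a-b)p^*(b)\big]\,\mathrm db=0.$$

Fix $i$ and condition on $y_i$. The terms $\psi_{ij}(y)$ with $j\ne i$ are then independent and centred, while $\psi_{ii}(y)$ is constant. Hence the $M$ terms are orthogonal in $L^2$. Each has $L^2$ norm at most $H+L_K$, so

$$\|\mathbb E_j\psi_{ij}(y)\|\le(H+L_K)/\sqrt M.$$

For the middle term, let $S=(\mathbb E_j|F(y_j)|^2)^{1/2}$. Cauchy–Schwarz and $|\delta_{ij}|\le1$ give

$$\big|\mathbb E_j[F(y_j)\delta_{ij}]\big|\le S\,(\mathbb E_j\delta_{ij}^2)^{1/2}\le H\,(\mathbb E_j\delta_{ij}^2)^{1/2}+|S-H|.$$

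Since $S^2$ is an average of $M$ independent variables with mean $H^2$, (7) gives $\|S-H\|\le\|S^2-H^2\|/H\le H\sqrt{3L/(mM)}$. Therefore

$$\big\|\mathbb E_j[F(y_j)\delta_{ij}]\big\|\le2HL_K\|x-y\|+H\sqrt{3L/(mM)}.$$

Add the three bounds, and use $H\le H_F$ and $1+\sqrt{3L/m}\le3\sqrt{L/m}$. ∎

### B Proof of Theorem 2

Variation of constants gives $w_t=a_t+N_t$, where

$$a_t=e^{-2t}w_0-u\int_0^te^{-2(t-s)}F(y_s)\,\mathrm ds,\qquad N_t=2\sqrt u\int_0^te^{-2(t-s)}\,\mathrm dZ_s.$$

Set $\epsilon^v=N_\eta$ and $\epsilon^x=\int_0^\eta N_t\,\mathrm dt=\sqrt u\int_0^\eta(1-e^{-2(\eta-s)})\,\mathrm dZ_s$. By Itô's isometry, this Gaussian pair has covariance (5) with $\gamma=2$. Integrating $\dot y_t=a_t+N_t$ and $\dot a_t=-2a_t-uF(y_t)$ gives the stated expansions, with

$$R^x=\int_0^\eta(a_t-w_0)\,\mathrm dt,\qquad R^x+R^v=-R^x-u\int_0^\eta\big(F(y_t)-F(y_0)\big)\,\mathrm dt.$$

By stationarity, (7) and $uL\le1$, we have $\|w_t\|=\sqrt{ud}$ and $u\|F(y_t)\|\le\sqrt{ud}$. Hence

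$$\|a_t-w_0\|\le3t\sqrt{ud},\qquad u\|F(y_t)-F(y_0)\|\le\|y_t-y_0\|\le t\sqrt{ud}.$$

Integrating over $[0,\eta]$ gives both bounds. ∎

### C Proof of Theorem 3

**Coupling.** Let $(\mathbf y_t,\mathbf w_t)$ be an array of $M$ independent stationary solutions of (3), independent of the initial particles and of the batches. Apply Theorem 2 to each solution on each interval $[k\eta,(k+1)\eta]$, and call the arrays of remainders $R^x_k,R^v_k$. The resulting Gaussian pairs are independent with covariance (5), so we may use them to drive (4). With $F$ acting on each particle, define

$$\begin{gathered}
P_k=\mathbf x_k-\mathbf y_{k\eta},\qquad Q_k=P_k+\mathbf v_k-\mathbf w_{k\eta},\\
T_k=P_k-u\big(F(\mathbf x_k)-F(\mathbf y_{k\eta})\big)+\beta\phi(\mathbf x_k).
\end{gathered}$$

Subtract the expansions of Theorem 2 from (4). The Gaussian terms cancel, leaving

$$(P_{k+1},Q_{k+1})=(1-\eta)(P_k,Q_k)+\eta\,(Q_k,T_k)-(R^x_k,\,R^x_k+R^v_k)-\eta\,(0,\zeta_k).\tag{8}$$

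Here $\zeta_{i,k}=u\,n_{i,k}+\beta\,\mathbb E_j[n_{j,k}K(x_{i,k}-x_{j,k})]$, with $n_{i,k}=g_{i,k}-F(x_{i,k})$. Assumption 4 gives

$$\|\zeta_k\|\le s:=(u+\beta)\sigma/\sqrt{|B|}.$$

**Contraction.** Let $r=1-\lambda$. Since $0<\lambda\le um/2\le\frac12$, we have $\frac12\le r<1$. Use the Hilbert norm

$$\|(P,Q)\|_r=\big(r^2\|P\|^2+\|Q\|^2\big)^{1/2},\qquad e_k=\|(P_k,Q_k)\|_r.$$

The map $a\mapsto a-uF(a)$ is $(1-um)$-Lipschitz, because $0\preceq I-u\nabla F\preceq(1-um)I$. Also $1-um+\beta\ell=1-2\lambda\le r^2$. Theorem 1 therefore gives $\|T_k\|\le r^2\|P_k\|+\beta A/\sqrt M$, and so

$$\|(Q_k,T_k)\|_r\le\big(r^2\|Q_k\|^2+r^4\|P_k\|^2\big)^{1/2}+\frac{\beta A}{\sqrt M}=re_k+\frac{\beta A}{\sqrt M}.$$

By Theorem 2, the third term of (8) has norm at most $\frac52\eta^2\sqrt{ud}$. Given the diffusions, the initial particles and the earlier batches, the first three terms of (8) are fixed and the last is centred. The last term is thus orthogonal to their sum. The triangle inequality for that sum yields

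$$e_{k+1}^2\le(\rho e_k+\eta b)^2+\eta^2s^2,\qquad \rho=1-\lambda\eta,\qquad b=\frac{\beta A}{\sqrt M}+\frac52\eta\sqrt{ud}.\tag{9}$$

**Recursion.** Put $\alpha_k=\rho^ke_0+b/\lambda$ and $c=s\sqrt{\eta/\lambda}$. Then $\alpha_{k+1}=\rho\alpha_k+\eta b$ and $\rho^2c^2+\eta^2s^2=(\rho^2+1-\rho)c^2\le c^2$. If $e_k\le\alpha_k+c$, then (9) gives

$$e_{k+1}^2\le(\alpha_{k+1}+\rho c)^2+\eta^2s^2\le(\alpha_{k+1}+c)^2.$$

By induction, $e_k\le\alpha_k+c$ for all $k$.

For uniform $i$, the pair $(x_{i,k},y_{i,k\eta})$ couples $\mu_{k\eta}$ with $p^*$. Hence

$$W_2(\mu_{k\eta},p^*)\le\|P_k\|\le2e_k\le2e_0e^{-\lambda k\eta}+\frac{2b}\lambda+2s\sqrt{\frac\eta\lambda}.$$

Finally, by (7) and $u\le1/m$, both $\|\mathbf y_0\|$ and $\|\mathbf w_0\|$ are at most $\sqrt{d/m}\le H_F/m$. Thus $e_0\le2\|\mathbf x_0-\mathbf y_0\|+\|\mathbf v_0-\mathbf w_0\|\le C_0$, which proves (6). ∎
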